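\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Reg}{\operatorname{Reg}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Water-filling and global costs]{A water-filling algorithm and a short proof of the regret bound for $\ell_p$ global costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Regret minimization with global costs is an online learning problem in which a Decision Maker repeatedly splits a job among $d$ machines and is judged by the $\ell_p$ norm of their cumulative loads. Using Blackwell's approachability, \citet{kwon21} proved for every $p\in(1,+\infty]$ that the average regret after $T$ steps can be kept below $4\max\{d^{1/p-1/2},\sqrt{2e\log d}\}/\sqrt T$. We give an elementary proof of this bound, based on H\"older's inequality, two tangent lines and a water-filling rule. The proof also removes the logarithm. It gives $\frac72\max\{d^{1/p-1/2},1\}/\sqrt T$, which does not depend on the number of machines when $p\ge2$, the makespan included.
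\end{abstract}
\maketitle

\section{Introduction}

A founding result of online learning, due to \citet{hannan57}, is that a player who repeatedly picks one of $d$ options can do asymptotically as well as the best of them, whatever the losses. In that setting, the player's cost is a sum over time. In load balancing it is not. Each of $d$ machines accumulates its own load, and the cost is a norm of the load vector, such as the largest load (the \emph{makespan}). \citet{evendar09} showed that one can still compete with the best fixed allocation. Their tool was the approachability theorem of \citet{blackwell56}, applied to a game with payoffs in $\mathbb R^{2d}$.

By refining this approach, \citet[Theorem~4.4]{kwon21} made the dependence on $d$ and $p$ explicit for $\ell_p$ costs. For each $p\in(1,+\infty]$, he constructed a deterministic algorithm whose regret satisfies, against all losses in $[0,1]^d$,
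\begin{equation}\label{eq:kwon}
\forall T\ge1,\qquad \frac{\Reg_T}{T}\le\frac4{\sqrt T}\max\left\{d^{1/p-1/2},\ \sqrt{2e\log d}\right\}.
\end{equation}

The purpose of this paper is to obtain \eqref{eq:kwon} without approachability. We multiply the loss of each machine by a power of the weight it was given. The regret with global costs is then at most the ordinary regret for these surrogate losses, plus the largest gap between their cumulative values. A machine with zero weight has zero surrogate loss. Therefore, the gap stays small if we stop using a machine while its cumulative surrogate loss is far above the lowest one. Euclidean projection onto the simplex does exactly this, and it also has small ordinary regret.

\subsection{Related work}

The proof of \eqref{eq:kwon} in \citet{kwon21} extends a conversion of online linear optimization into approachability due to \citet{abernethy11}. It needs the concavity of the optimal cost as a function of the losses, so that the target set is convex. It uses the minimax theorem to verify Blackwell's condition, and again to express a distance as a support function. It then applies the general theory of Follow the Regularized Leader (FTRL) on a subset of the polar cone, with a regularizer that combines two norms. Conversions of this kind have since been developed further \citep{dann23,kwon26}, but we know of no other proof of \eqref{eq:kwon}, and of no earlier bound independent of $d$.

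For the makespan, \citet{evendar09} also give a direct algorithm, called DIFF. With two machines, it shifts weight in proportion to the difference between their loads. More machines are handled recursively, with average regret $O((\log d)/\sqrt T)$. This is the closest ancestor of our algorithm, which for $d=2$ and $p=\infty$ is the same rule up to step-sizes and truncation. The rate $O(\sqrt{(\log d)/T})$ for the makespan was proved nonconstructively by \citet{rakhlin11}. \citet{liu21} attained it in polynomial time, by passing through approachability and the conversion of \citet{shimkin16} to reach two online linear problems.

Surrogate losses which depend on the player's own actions appear in \citet{kesselheim20}. They are built there from the gradient of a smoothed norm, and give competitive ratios in a more general adversarial model. The linear part of our argument is classical. Water-filling is FTRL, or dual averaging, with the Euclidean regularizer \citep{shalev07,nesterov09}, and Lemmas~\ref{lm:regret} and~\ref{lm:ftrl} are its usual telescoping analysis; see \citet{kalai05} and \citet{mcmahan17}.

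\subsection{Contributions}
\begin{itemize}
\item We reduce $\ell_p$ global costs directly to one linear problem on the simplex (Proposition~\ref{prop:reduction}). This is the new step. It leads to a self-contained proof of \eqref{eq:kwon} with no target set, minimax theorem or convex conjugate, and with no use of the concavity of the optimal cost.
\item The resulting bound (Theorem~\ref{thm:main}) is smaller than \eqref{eq:kwon} for all $d$, $p$ and $T$, and is independent of $d$ for $p\ge2$. The algorithm is simpler than Kwon's as well: each step amounts to sorting $d$ numbers.
\end{itemize}

\subsection{Summary}
Section~\ref{sec:problem} states the problem and proves the reduction. Section~\ref{sec:algorithm} defines the algorithm and completes the proof. These two sections use nothing from the appendices. Appendix~\ref{sec:other} shows that for $p\le2$, another regularizer turns the maximum in \eqref{eq:kwon} into a minimum. Since \citet{kwon21} states his theorem for a particular algorithm, Appendix~\ref{sec:kwon} proves \eqref{eq:kwon} for that algorithm too, again without the minimax theorem, along with his general approachability guarantee.

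\subsection{Notation}
Throughout, $d\ge2$ and $p\in(1,+\infty]$ are fixed, and
\[ \theta=1-1/p\in(0,1],\qquad D=\max\{d^{1/p-1/2},\ 1\}. \]
We write $\Delta_d$ for the set of probability vectors in $\mathbb R^d$, $e_1,\dots,e_d$ for its vertices, and $x_+=\max\{x,0\}$. The product $\odot$, powers of nonnegative vectors and inequalities between vectors are taken coordinate by coordinate. The $i$-th coordinate of $x_t$ is $x_{ti}$. We use the standard comparison $\|x\|_r\le d^{(1/r-1/s)_+}\|x\|_s$ between norms on $\mathbb R^d$. In particular, $\|x\|_2\le D\|x\|_{1/\theta}$.

\section{Regret minimization with global costs}\label{sec:problem}

We describe the problem, then bound its regret by two simpler quantities.

\subsection{Problem statement}
Each step $t\ge1$ has two moves:
\begin{itemize}
\item the Decision Maker splits a unit job according to some $a_t\in\Delta_d$;
\item the Environment, which may know $a_t$, reveals the losses $\ell_t\in[0,1]^d$.
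\end{itemize}
The load of machine $i$ then grows by $a_{ti}\ell_{ti}$. The regret after $T$ steps is
\[ \Reg_T=\left\|\sum_{t=1}^Ta_t\odot\ell_t\right\|_p-\min_{v\in\Delta_d}\left\|\sum_{t=1}^Tv\odot\ell_t\right\|_p. \]

\subsection{Reduction to a linear problem}
Define the \emph{surrogate losses} and their cumulative sums by
\[ g_t=a_t^\theta\odot\ell_t\in[0,1]^d,\qquad G_t=g_1+\dots+g_t,\qquad G_0=0. \]

\begin{proposition}\label{prop:reduction}
Whatever the moves of the two players, for all $T\ge1$,
\[ \Reg_T\le\max_{v\in\Delta_d}\sum_{t=1}^T\langle g_t,a_t-v\rangle+\theta\max_{i,j}\,(G_{Ti}-G_{Tj}). \]
\end{proposition}

\begin{proof}
The exponent conjugate to $p$ is $1/\theta$, and the nonnegative unit vectors for $\|\cdot\|_{1/\theta}$ are the $u^\theta$ with $u\in\Delta_d$. H\"older's inequality and its equality case thus read
\begin{equation}\label{eq:holder}
\|y\|_p=\max_{u\in\Delta_d}\langle u^\theta,y\rangle,\qquad y\in\mathbb R_+^d.
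\end{equation}
Let $u$ attain this maximum for $y=\sum_ta_t\odot\ell_t$, and let $v$ attain the minimum in $\Reg_T$. Bounding $\|\sum_tv\odot\ell_t\|_p$ from below by testing \eqref{eq:holder} at $v$ itself, we get
\begin{equation}\label{eq:uv}
\Reg_T\le\sum_{t=1}^T\sum_{i=1}^d\left(a_{ti}u_i^\theta-v_i^{1+\theta}\right)\ell_{ti}.
\end{equation}
Let $\alpha\ge0$. On $\mathbb R_+$, the function $x\mapsto\alpha x^\theta$ is concave and $x\mapsto x^{1+\theta}$ is convex. Comparing each with its tangent at $x=\alpha$ gives
\begin{equation}\label{eq:tangents}
\alpha x^\theta\le\alpha^{1+\theta}+\theta\alpha^\theta(x-\alpha),\qquad
x^{1+\theta}\ge\alpha^{1+\theta}+(1+\theta)\alpha^\theta(x-\alpha).
\end{equation}
Insert these into \eqref{eq:uv} with $\alpha=a_{ti}$, and with $x=u_i$ and $x=v_i$ respectively. The terms $\alpha^{1+\theta}$ cancel, which leaves
\[ \Reg_T\le\sum_{t=1}^T\big\langle g_t,\ \theta(u-a_t)-(1+\theta)(v-a_t)\big\rangle
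=\sum_{t=1}^T\langle g_t,a_t-v\rangle+\theta\langle G_T,u-v\rangle. \]
Finally, $\langle G_T,u-v\rangle\le\max_iG_{Ti}-\min_jG_{Tj}$.
\end{proof}

\section{A water-filling algorithm}\label{sec:algorithm}

We now give one rule which controls both terms of Proposition~\ref{prop:reduction}.

\subsection{Definition of the algorithm}
Let $m_t=D\sqrt t$ for $t\ge0$. At step $t\ge1$, pour a volume $m_t$ of water over $d$ columns of heights $G_{t-1,1},\dots,G_{t-1,d}$, and split the job in proportion to the depths:
\begin{align*}
\text{compute}\quad&\lambda_t\in\mathbb R\ \text{ such that }\ \sum_{i=1}^d(\lambda_t-G_{t-1,i})_+=m_t,\\
\text{choose}\quad&a_{ti}=(\lambda_t-G_{t-1,i})_+/m_t,\qquad 1\le i\le d,\\
\text{observe}\quad&\ell_t\ \text{ and set }\ G_t=G_{t-1}+a_t^\theta\odot\ell_t.
\end{align*}
As a function of the level, the sum in the first line grows continuously from $0$ to $+\infty$, strictly so once it is positive. Hence $\lambda_t$ exists and is unique, and it can be found by sorting the heights. By construction, $a_t\in\Delta_d$ and
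\begin{equation}\label{eq:level}
G_{t-1,i}+m_ta_{ti}\ge\lambda_t\quad\text{for all $i$, with equality if $a_{ti}>0$.}
\end{equation}

\subsection{Analysis of the algorithm}

\begin{lemma}[Gap bound]\label{lm:gap}
For all $t\ge0$ and all $i,j$, we have $G_{ti}-G_{tj}\le m_t+1$.
\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=0$ being clear. If $a_{ti}=0$, then $g_{ti}=0$, so the difference does not increase at step $t$, while $m_t\ge m_{t-1}$. If $a_{ti}>0$, then \eqref{eq:level} gives $G_{t-1,i}\le\lambda_t\le G_{t-1,j}+m_t$, and step $t$ increases the difference by at most $1$.
\end{proof}

\begin{lemma}[Linear regret bound]\label{lm:regret}
For all $T\ge1$ and $v\in\Delta_d$, we have $\sum_{t=1}^T\langle g_t,a_t-v\rangle\le\frac32D\sqrt T$.
\end{lemma}

\begin{proof}
Let $F_t(v)=\langle G_t,v\rangle+\frac{m_t}2\|v\|_2^2$, so that $F_0=0$. For $t\ge1$ and $v\in\Delta_d$, expand around $a_t$:
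\[ F_t(v)=F_t(a_t)+\langle G_{t-1}+m_ta_t,\ v-a_t\rangle+\Big(\langle g_t,v-a_t\rangle+\frac{m_t}2\|v-a_t\|_2^2\Big). \]
The first term is at least $F_{t-1}(a_t)+\langle g_t,a_t\rangle$, because $m_t\ge m_{t-1}$. The second is at least $\lambda_t-\lambda_t=0$ by \eqref{eq:level}. Completing the square, the third is at least $-\|g_t\|_2^2/(2m_t)$, where $\|g_t\|_2\le D\|a_t^\theta\|_{1/\theta}=D$. Therefore,
\[ \min_{\Delta_d}F_t\ge\min_{\Delta_d}F_{t-1}+\langle g_t,a_t\rangle-\frac{D}{2\sqrt t}. \]
Summing over $t$ and using $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$, we obtain for every $v\in\Delta_d$,
\[ \sum_{t=1}^T\langle g_t,a_t\rangle\le F_T(v)+D\sqrt T\le\langle G_T,v\rangle+\tfrac32D\sqrt T.\qedhere \]
\end{proof}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $p\in(1,+\infty]$. For every sequence $(\ell_t)_{t\ge1}$ in $[0,1]^d$, the water-filling algorithm satisfies
\[ \forall T\ge1,\qquad\frac{\Reg_T}T\le\frac{7}{2\sqrt T}\max\left\{d^{1/p-1/2},\ 1\right\}. \]
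\end{theorem}

\begin{remark}
Since $2e\log d>1$, this implies \eqref{eq:kwon}. The assumptions are those of \citet{kwon21}: the algorithm is deterministic, it does not know $T$, and the Environment may react to the current action. For $p\ge2$, and in particular for the makespan, the average regret is at most $7/(2\sqrt T)$ for any number of machines. We do not claim that this rate is optimal.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:reduction} and the two lemmas,
\[ \Reg_T\le\tfrac32D\sqrt T+\theta\,(D\sqrt T+1)\le\tfrac72D\sqrt T.\qedhere \]
\end{proof}

\appendix

\section{Other regularizers}\label{sec:other}

We record the general form of Lemma~\ref{lm:regret}, and use it to improve Theorem~\ref{thm:main} for $p<2$.

\subsection{The FTRL bound}
A function $h$ on a convex set is \emph{$K$-strongly convex} for a norm $\|\cdot\|$ if, for all $x,x'$ in the set and $\mu\in[0,1]$,
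\[ h(\mu x+(1-\mu)x')\le\mu h(x)+(1-\mu)h(x')-\tfrac K2\mu(1-\mu)\|x-x'\|^2. \]
If $x'$ minimizes $h$, the left-hand side is at least $h(x')$. Dividing by $\mu$ and letting $\mu\to0$ then gives $h(x)\ge h(x')+\frac K2\|x-x'\|^2$. The appendices use one published result \citep{ball94,shalev07}:
\begin{equation}\label{eq:bcl}
\text{for $s\in(1,2]$, the function $\tfrac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex on $\mathbb R^d$ for $\|\cdot\|_s$.}
\end{equation}

\begin{lemma}\label{lm:ftrl}
Let $\mathcal X$ be a nonempty convex compact subset of a finite-dimensional normed space, and let $h\colon\mathcal X\to\mathbb R_+$ be lower semicontinuous and $K$-strongly convex, with $K>0$. Let $(m_t)_{t\ge1}$ be positive and nondecreasing, and let $(g_t)_{t\ge1}$ be any dual vectors, with partial sums $G_t$. If $x_t$ minimizes $\langle G_{t-1},\cdot\rangle+m_th$ on $\mathcal X$ for each $t$, then
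\[ \sum_{t=1}^T\langle g_t,x_t-x\rangle\le m_Th(x)+\sum_{t=1}^T\frac{\|g_t\|_*^2}{2Km_t},\qquad x\in\mathcal X,\ T\ge1, \]
where $\|\cdot\|_*$ is the dual norm.
\end{lemma}

\begin{proof}
Let $F_t=\langle G_t,\cdot\rangle+m_th$ and $F_0=0$. The function $F_t-\langle g_t,\cdot\rangle$ is $Km_t$-strongly convex and is minimized at $x_t$. Hence, for all $x\in\mathcal X$,
\[ F_t(x)\ge F_t(x_t)+\langle g_t,x-x_t\rangle+\frac{Km_t}2\|x-x_t\|^2
\ge\min_{\mathcal X}F_{t-1}+\langle g_t,x_t\rangle-\frac{\|g_t\|_*^2}{2Km_t}. \]
Take the minimum over $x$, sum over $t$, and use $\min_{\mathcal X}F_T\le F_T(x)$.
\end{proof}

\subsection{A sharper bound for $1<p<2$}
Let $p\le s\le2$. Set $D_s=d^{1/p-1/s}/\sqrt{s-1}\ge1$ and $m_t=D_s\sqrt t$. With the surrogate losses of Section~\ref{sec:problem}, play
\[ a_t=\argmin_{a\in\Delta_d}\left\{\langle G_{t-1},a\rangle+\frac{m_t}2\|a\|_s^2\right\}. \]

\begin{theorem}
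Let $p\in(1,2]$. For a suitable $s$ depending only on $d$ and $p$, this algorithm satisfies, for all losses in $[0,1]^d$ and all $T\ge1$,
\[ \frac{\Reg_T}T\le\frac7{2\sqrt T}\min\left\{d^{1/p-1/2},\ \sqrt{2e\log d},\ \frac1{\sqrt{p-1}}\right\}. \]
\end{theorem}

\begin{proof}
Let $h=\frac12\|\cdot\|_s^2$, which is at most $\frac12$ on $\Delta_d$. Comparing norms gives $\|g_t\|_{s/(s-1)}\le d^{1/p-1/s}$. By \eqref{eq:bcl} and Lemma~\ref{lm:ftrl}, the conclusion of Lemma~\ref{lm:regret} holds with $D_s$ in place of $D$.

If $a_{ti}>0$, moving weight from $i$ to $j$ cannot decrease the objective, so
\[ G_{t-1,i}+m_t\,\partial_ih(a_t)\le G_{t-1,j}+m_t\,\partial_jh(a_t). \]
On $\Delta_d$, we have $\partial_ih(a)=a_i^{s-1}\|a\|_s^{2-s}\in[0,1]$. Thus $G_{t-1,i}\le G_{t-1,j}+m_t$, and the induction of Lemma~\ref{lm:gap} goes through. Proposition~\ref{prop:reduction} now gives $\Reg_T\le\frac72D_s\sqrt T$.

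The choices $s=2$ and $s=p$ give the first and third terms of the minimum. For $d=2$, the second term exceeds the first. For $d\ge3$, let $s_0=1+(2\log d-1)^{-1}\le2$, so that $d^{1-1/s_0}=\sqrt e$. Then $s=\max\{p,s_0\}$ gives $D_s\le\sqrt{e(2\log d-1)}$.
\end{proof}

\section{Kwon's algorithms}\label{sec:kwon}

We prove Theorems~3.4 and~4.4 of \citet{kwon21} for the algorithms defined there. For the first, the argument is Kwon's conversion, applied to Lemma~\ref{lm:ftrl}. For the second, the choice of norm and constants is his, while explicit computations replace the concavity and minimax arguments.

\subsection{The general guarantee}
Let $\mathcal X$ be as in Lemma~\ref{lm:ftrl}, and let $K,M,\Delta>0$. Let $h\colon\mathcal X\to\mathbb R$ be lower semicontinuous and $K$-strongly convex, with $\sup h-\min h\le\Delta$. Let $r$ map a product of action sets $\mathcal A\times\mathcal B$ to dual vectors of norm at most $M$. Assume given an \emph{oracle}, that is, a map $a\colon\mathcal X\to\mathcal A$ with $\langle r(a(x),b),x\rangle\le0$ for all $x$ and $b$. This covers Kwon's setting, where $\mathcal X$ generates the polar of a target cone satisfying Blackwell's condition. Against actions $b_t\in\mathcal B$, the algorithm is
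\[ x_t=\argmax_{x\in\mathcal X}\left\{\Big\langle\eta_{t-1}\sum_{k=1}^{t-1}r_k,\ x\Big\rangle-h(x)\right\},\qquad a_t=a(x_t),\qquad r_t=r(a_t,b_t). \]

\begin{theorem}\label{thm:general}
If $\eta_t=\eta/\sqrt t$ with $\eta>0$, then for all $T\ge1$,
\[ \max_{x\in\mathcal X}\Big\langle\frac1T\sum_{t=1}^Tr_t,\ x\Big\rangle\le\left(\frac\Delta\eta+\frac{M^2\eta}K\right)\frac1{\sqrt T}. \]
For $\eta=\sqrt{\Delta K}/M$, the right-hand side equals $2M\sqrt{\Delta/(KT)}$.
\end{theorem}

\begin{proof}
We may assume $\min h=0$ and $\eta_0=\eta$, since neither affects the algorithm. Apply Lemma~\ref{lm:ftrl} with $g_t=-r_t$ and $m_t=1/\eta_{t-1}$. Then use $\langle r_t,x_t\rangle\le0$, $m_T\le\sqrt T/\eta$ and $\sum_{t=1}^T\eta_{t-1}\le2\eta\sqrt T$.
\end{proof}

\subsection{The algorithm for $\ell_p$ global costs}
Here $r(a,\ell)=(a\odot\ell,\ell)$, and the remaining data are
\begin{align*}
\mathcal C&=\Big\{(y,y')\in(\mathbb R_+^d)^2:\ \|y\|_p\le\min_{a\in\Delta_d}\|a\odot y'\|_p\Big\},\\
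\mathcal X&=\big\{(z,z'):\ \|z\|_{1/\theta}\le1,\ \|z'\|_1\le1,\ \langle y,z\rangle+\langle y',z'\rangle\le0\text{ for all }(y,y')\in\mathcal C\big\},\\
h(z,z')&=\frac{\|z\|_2^2}{2D^2}+\frac{\|z'\|_s^2}2,\qquad a(z,z')\in\argmin_{a\in\Delta_d}\sum_{i=1}^d(z_ia_i+z_i')_+.
\end{align*}
The parameters are $s=1+(2\log d-1)^{-1}$ and $\eta=1/(2B)$, where $B^2=\max\{d^{2/p-1},\ e(2\log d-1)\}$. When $d=2$, this value of $s$ lies outside the range $(1,2]$ for which Kwon defines the algorithm, and we take $s=2$.

\begin{theorem}
This algorithm satisfies \eqref{eq:kwon} for all losses in $[0,1]^d$.
\end{theorem}

\begin{proof}
\emph{The map $a$ is an oracle.} Let $(z,z')\in\mathcal X$. It suffices to find $a\in\Delta_d$ with $z\odot a+z'\le0$, since every minimizer then has this property. As $(0,e_i)\in\mathcal C$ for all $i$, we have $z'\le0$. If some $z_i\le0$, take $a=e_i$. Otherwise, let $y'_i=1/z_i$ and let $v\in\Delta_d$ minimize $\|v\odot y'\|_p$. Then $(v\odot y',y')\in\mathcal C$, which gives $\sum_i(-z_i'/z_i)\ge1$. Take $a_i$ proportional to $-z_i'/z_i$.

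\emph{The regret is at most $\max_{x\in\mathcal X}\sum_t\langle r_t,x\rangle$.} By \eqref{eq:uv}, it suffices to show that $(u^\theta,-v^{1+\theta})\in\mathcal X$ for $u,v\in\Delta_d$. The norm constraints are clear. Let $(y,y')\in\mathcal C$. If $y'$ has a zero coordinate, then $y=0$ and the remaining constraint holds. Otherwise, let $a\in\Delta_d$ be proportional to $(y')^{-1/\theta}$, so that $a_i^\theta y_i'$ equals a constant $c$. By \eqref{eq:holder} and the second inequality of \eqref{eq:tangents},
\[ \langle u^\theta,y\rangle\le\|y\|_p\le\|a\odot y'\|_p=c
=c\sum_{i=1}^d\big(a_i+(1+\theta)(v_i-a_i)\big)\le\langle v^{1+\theta},y'\rangle. \]

\emph{Constants.} Use the norm $\max\{\|z\|_\infty,\|z'\|_1\}$, whose dual is $\|y\|_1+\|y'\|_\infty$. We may take $M=2$, and $\Delta=1$ because $0\le h\le1$ on $\mathcal X$. By \eqref{eq:bcl} and the comparison of norms, we may take $K=\min\{D^{-2},\ (s-1)d^{2/s-2}\}$. For $d\ge3$, this equals $B^{-2}$, and Theorem~\ref{thm:general} gives $\Reg_T\le4B\sqrt T$. For $d=2$, we have $K=\frac12$ and $1\le B\le\sqrt2$, so it gives
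\[ \Reg_T\le(2B+4/B)\sqrt T\le6\sqrt T\le4\sqrt{2eT\log2}. \]
In both cases, \eqref{eq:kwon} follows.
\end{proof}

\end{document}
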